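# The Exact Convergence Threshold of Class-Wise Over-the-Air Distillation for Softmax Regression under Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the `Air-CoKD` scheme of Zhang et al., devices average their soft predictions class by class, the channel averages these vectors with equal weights, and every device distills from the result. Its known error bounds keep a positive floor even on a perfect channel, so they do not say whether training converges. This paper determines the worst-case answer for ridge-regularized softmax regression. Let $\gamma$ be the distillation weight, $\kappa$ the condition number of the local losses, and $R$ the largest ratio between the frequencies of one class on two devices that hold it. The threshold is**
$$\kappa^*(\gamma,R)=1+\frac{8\left(4+\gamma+\sqrt{(4+\gamma)^2+\gamma^2(R-1)}\right)}{\gamma^2R}.$$
**If $\kappa<\kappa^*$, then on every dataset small-step training converges linearly to a unique equilibrium, up to terms caused by channel and sampling errors. If $\kappa>\kappa^*$, there are datasets on which error-free small-step training fails to converge from almost every starting point. Above the same threshold, suitable datasets make the continuous-time dynamics reproduce any hyperbolic attractor, including chaotic ones. For $\gamma=1$, the threshold is $81$ without label skew and about $2.29$ at $R=100$. Finally, averaging pre-softmax scores with class-frequency weights makes error-free small-step training converge for all $\gamma$ and $\kappa$.**

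***Index Terms*—Federated distillation, over-the-air computation, label skew, convergence analysis, chaos.**

## I. Introduction

Federated distillation lets devices collaborate by exchanging one averaged prediction vector per class [2]. Zhang et al. [1] combine it with over-the-air computation (AirComp) in a scheme called `Air-CoKD`. Each class has its own subcarrier, and the devices that transmit on it enter the average with equal weights. Every device then takes a gradient step on its own loss plus a Kullback–Leibler (KL) penalty toward the average. The design is intended for devices with unbalanced classes.

The analysis in [1] measures the damage done by channel errors. We ask what happens when those errors are absent: *if the local losses are strongly convex and the channel is perfect, does `Air-CoKD` converge, and how much class imbalance can it tolerate?* Three features make the answer unclear.

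- *The teacher moves with the students:* Each device solves a convex problem for a fixed teacher, but the coupled update is not a gradient step on any one function.
- *The quadratic surrogate has different dynamics:* The KL penalty is replaced in [1] by a quadratic upper bound. An inequality between two losses does not compare their trajectories.
- *Equal weights ignore class frequency:* A device that rarely sees a class has full influence on that class's teacher. A device that often sees the class reacts strongly to this teacher. Together they can form a feedback loop with large gain.

We study ridge-regularized softmax regression, which includes training the last layer of a frozen network. The contributions are as follows.

1) We prove linear convergence for small steps whenever $\kappa<\kappa^*(\gamma,R)$. The bound allows the one-round delay of the protocol and has no floor when channel and sampling errors vanish (Theorem 1).
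2) We show that the threshold is exact for every $\gamma>0$ and $R\ge1$. Above it, there are datasets on which small-step training almost never converges (Theorem 2). Every hyperbolic attractor also occurs in the continuous-time dynamics of some dataset (Theorem 3).
3) We give an aggregation rule with the same number of channel symbols under which error-free small-step training always converges (Theorem 4).

Section II discusses earlier work, Section III collects tools, and Section IV defines the model. Sections V and VI treat the two sides of the threshold. Section VII gives the modified rule, Section VIII evaluates the threshold, and Section IX concludes. Proofs are in the appendices.

## II. Related Works

Class-wise federated distillation is due to Jeong et al. [2], and Ahn et al. [3] implemented it over the air. Seo et al. [4] proved convergence of co-distillation on shared samples with quadratic losses in the kernel regime. Afonin and Karimireddy [5] analyzed distillation between kernel regressors through oblique projections. For class-wise distillation over the air, the closest results are those of Zhang et al. [1] and Hu et al. [6]. Both analyze a quadratic penalty, and both bounds contain a term that survives a perfect channel and a vanishing step size. Our examples are consistent with these bounds.

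Learning with a target that depends on the model is studied in performative prediction. Perdomo et al. [7] and Narang et al. [8] obtain convergence when the target's influence on the gradient is smaller than the strong convexity constant. Applied here with $R=1$, that argument gives $\kappa<1+2/\gamma$, whereas the exact threshold is $(1+8/\gamma)^2$. Shen et al. [9] study the non-gradient fields produced by stop-gradient training and prove convergence for flow-map objectives.

Several of our methods have precedents. The multiplier in Lemma 1 is in the style of quadratic-constraint analysis [10]. Funahashi and Nakamura [11] simulated general dynamics with recurrent networks, and Andrade et al. [12] did so with learning in matrix games. Almost-sure avoidance of unstable points is familiar from Lee et al. [13]. Theorem 4 uses the known centroids of Bregman divergences [14]. What is new here is the exact threshold, together with a construction showing that ordinary labeled data can produce arbitrary hyperbolic attractors as soon as it is crossed.

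## III. Preliminaries

### A. The Softmax Map

Norms are Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The Jacobian of softmax is symmetric with eigenvalues in $[0,1/2]$ [15]. Integrating it along a segment shows that
$$g=2\big(\mathrm{softmax}(z_0+z)-\mathrm{softmax}(z_0)\big)\quad\Longrightarrow\quad\langle z,g\rangle\ge\|g\|^2. \tag{1}$$

### B. Tools from Approximation and Dynamics

A *hyperbolic attractor* of a vector field is a compact hyperbolic set that is the maximal invariant set of a trapping neighborhood. Here a trapping neighborhood is a compact neighborhood that some positive-time map of the flow sends into its own interior. Examples are linearly stable limit cycles and the chaotic suspended Plykin attractor in $\mathbb R^3$. Two invariant sets are *orbit equivalent* if a homeomorphism between them maps oriented orbits to oriented orbits.

We use three published results.

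- **(P1)** [16] Finite sums $\sum_i c_i\tanh(\langle\xi_i,y\rangle+o_i)$ approximate any $C^1$ function on $\mathbb R^n$ in the $C^1$ norm on compact sets.
- **(P2)** [17, Ch. 18] If a $C^1$ vector field has a hyperbolic attractor, then every field sufficiently $C^1$-close to it on a large enough compact set has an orbit equivalent hyperbolic attractor.
- **(P3)** [18] Let $\Psi$ be real analytic and $c>0$. Suppose a bounded sequence satisfies $\Psi(W^t)-\Psi(W^{t+1})\ge c\|\nabla\Psi(W^t)\|\|W^{t+1}-W^t\|$, and $W^{t+1}=W^t$ whenever $\Psi(W^{t+1})=\Psi(W^t)$. Then the sequence converges.

## IV. System Model

### A. Local Update and Logits Aggregation

There are $K$ devices and $M$ classes. Device $k$ holds a set $\mathcal D_k$ of $D_k$ samples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, each of weight $\omega_i=1/D_k$. The fraction of its samples in class $m$ is $\pi_{k,m}$. Its model is $W_k\in\mathbb R^{M\times d}$, and we write $W=(W_1,\dots,W_K)$. The prediction on $i\in\mathcal D_k$ is $\phi_i(W)=\mathrm{softmax}(W_kx_i)$.

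The teacher of class $m$, called the global logits in [1], is
$$T_m(W)=\sum_{k:\,\pi_{k,m}>0}\frac{\alpha_{k,m}}{\pi_{k,m}}\sum_{i\in\mathcal D_k,\ y_i=m}\omega_i\phi_i(W). \tag{2}$$
The weights $\alpha_{k,m}>0$ sum to one over the devices that hold class $m$. `Air-CoKD` with all these devices scheduled has *equal weights*.

Put $\lambda=\gamma/2>0$ and let $\rho>0$. The local objective is
$$Q_k(W_k;T)=\frac\rho2\|W_k\|^2+\sum_{i\in\mathcal D_k}\omega_i\Big(-\log[\phi_i]_{y_i}+\lambda\,\mathrm{KL}(T_{y_i}\,\|\,\phi_i)\Big).$$
With the teacher computed from $W'$, its gradient is
$$V_k(W,W')=\rho W_k+\sum_{i\in\mathcal D_k}\omega_i\big((1+\lambda)\phi_i(W)-e_{y_i}-\lambda T_{y_i}(W')\big)x_i^{\mathsf T}. \tag{3}$$
As in [1], the teacher is one round old:
$$W^{t+1}=W^t-\eta_t\big(V(W^t,W^{t-1})+\mathcal E^t\big),\qquad W^{-1}=W^0. \tag{4}$$
The term $\mathcal E^t$ collects the gradient errors caused by mini-batches, scheduling and AirComp. Training is *error-free* if $\mathcal E^t=0$.

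We abbreviate $V(W)=V(W,W)$. An *equilibrium* is a zero of $V$, and the *training flow* is the small-step limit $\dot W=-V(W)$.

### B. Condition Number and Label Skew

Let $\Sigma_k=\sum_{i\in\mathcal D_k}\omega_ix_ix_i^{\mathsf T}$. Without distillation, every local loss is $\rho$-strongly convex and $L$-smooth with $L=\rho+\frac12\max_k\|\Sigma_k\|_{\rm op}$. We call $L/\rho$ the *condition number*. The *skew* is
$$\max_m\ \max_{k,k'}\ \frac{\alpha_{k,m}/\pi_{k,m}}{\alpha_{k',m}/\pi_{k',m}},$$
where $k,k'$ range over the devices holding class $m$. With equal weights, it is the largest ratio $\pi_{k',m}/\pi_{k,m}$. Missing classes do not contribute to it.

An instance has *type* $(\gamma,\kappa,R)$ if its distillation weight is $\gamma$, its condition number is at most $\kappa$, and its skew is at most $R$. Throughout, $\ell=\kappa-1$ and
$$\psi(\ell,h)=1-\frac1h+\Big(1+\frac\lambda2\Big)\ell-\frac{\lambda^2\ell^2h}{16}.$$
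The unique positive root of $\psi(\cdot,R)$ is
$$\ell^*=\frac{8\left(4+\gamma+\sqrt{(4+\gamma)^2+\gamma^2(R-1)}\right)}{\gamma^2R},\qquad\text{and}\quad\kappa^*=1+\ell^*. \tag{5}$$

By Jensen's inequality, the averaging in (2) has norm at most $\sqrt R$ in the $\omega$-weighted norm on samples. Hence, with $\Lambda=\rho(\kappa+\lambda\ell\sqrt R)$,
$$\|V(W,W')-V(X,X')\|\le\Lambda\big(\|W-X\|+\|W'-X'\|\big). \tag{6}$$

## V. Convergence Analysis below the Threshold

### A. A Sample-Wise Inequality

The following inequality compares a change $z$ in one sample's scores with the changes in its prediction and its teacher. Its right side is chosen so that it sums to zero over each class.

**Lemma 1.** *Let $z,g,\bar g\in\mathbb R^M$ with $\langle z,g\rangle\ge\|g\|^2$, and let $1\le h\le R$. Then*
$$\frac{\|z\|^2}{\ell^*}+\big\langle z,(1+\lambda)g-\lambda\bar g\big\rangle\ \ge\ \frac{\lambda^2\ell^*}{4}\,h\,\langle\bar g,g-\bar g\rangle.$$

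*Proof.* See Appendix A. □

### B. Linear Convergence

**Theorem 1.** *Consider an instance of type $(\gamma,\kappa,R)$ with $\kappa<\kappa^*(\gamma,R)$, and put $\mu=\rho(1-\ell/\ell^*)$. There is a unique equilibrium $W^*$. Suppose that, for all $t$,*
$$\mathbb E\|\mathcal E^t\|^2\le\sigma^2,\qquad \mathbb E\big\|\mathbb E[\mathcal E^t\mid W^0,\dots,W^t]\big\|^2\le B^2.$$
*Then for a constant step $0<\eta\le\mu/(48\Lambda^2)$ and every $W^0$,*
$$\mathbb E\|W^t-W^*\|^2\le\Big(1-\frac{\eta\mu}2\Big)^t\|W^0-W^*\|^2+\frac{4B^2}{\mu^2}+\frac{12\eta\sigma^2}{\mu}.$$

*Proof.* See Appendix B. □

**Remark 1.** *Only the bias $B$ leaves a floor as $\eta\to0$. If subcarriers are allocated at random, independently of the past, one may take the mean weights as $\alpha_{k,m}$, provided they are positive and constant in time. Scheduling then contributes to $\sigma$ but not to $B$. The limit $W^*$ is the distillation equilibrium, which generally differs from the minimizer of the undistilled losses.*

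## VI. Non-Convergence above the Threshold

Let $\kappa>\kappa^*(\gamma,R)$. By continuity we may decrease an irrational $R$ slightly, so we assume that $R$ is rational. In all instances below, the weights are equal and every device holds every class.

### A. A Reduced System

A *reduced system* gives each device $k$ a state $u_k\in\mathbb R^n$ and finitely many labeled samples. Sample $i$ has a rational mass $\nu_i>0$, a feature $\xi_i\in\mathbb R^n$, and an offset $o_i\in[-\infty,\infty]$. Every device holds every class, and all devices have the same total mass.

The output of sample $i$ on device $k$ is $q_i=\tanh(\langle\xi_i,u_k\rangle+o_i)$. Let $\hat q_m$ be the average over devices of the mass-weighted mean output in class $m$. The reduced field is
$$G_k(u)=-u_k-\sum_{i\text{ on }k}\nu_i\big((1+\lambda)q_i-\lambda\hat q_{y_i}\big)\xi_i. \tag{7}$$
The *load* of the system is $\max_k\|\sum_{i\text{ on }k}\nu_i\xi_i\xi_i^{\mathsf T}\|_{\rm op}$. Its skew is the largest ratio between the masses of one class on two devices.

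Let $\mathcal L=\{u:u_1=\dots=u_K\}$. We write $\bar u=\frac1K\sum_ku_k$ and $u^\perp=(u_k-\bar u)_k$.

**Lemma 2.** *Take a reduced system with skew at most $R$ and load less than $\ell$. There is a sequence of equal-weight instances of type $(\gamma,\kappa,R)$, with the same $K$, two more classes and $d=n+2$, that has the following properties in suitable affine coordinates $(u,v)$.*

1) *The fields $-V$ converge in $C^1$ on compact sets to $(G(u),-Hv)$, where $H$ is a matrix with $\langle Hv,v\rangle\ge\|v\|^2/2$.*
2) *All equilibria lie in one bounded set.*
3) *There is a fixed $v_0$ such that $(u,v_0)$ has $W_1=\dots=W_K$ for every $u\in\mathcal L$.*

*Proof.* See Appendix C. □

### B. Two Building Blocks

Contributions of different classes to (7) add. A *silent sample* is a pair with the same label and feature, equal masses, and offsets $+\infty$ and $-\infty$. Its two outputs cancel. It therefore sends nothing to the teacher, while still passing the teacher's signal to the model.

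The first block uses label skew to cancel the restoring term $-u_k$ in (7). This is the only place where $\kappa>\kappa^*$ is needed. Below, $\tanh$ acts entrywise, and $K\times K$ matrices act on the device index.

**Lemma 3.** *There are $K\ge2$, numbers $\ell_0\in(0,\ell)$, $N>0$ and $c\in(0,1]$, and a circulant $K\times K$ matrix $C$ with row sums one, such that*
$$\langle Cu,u\rangle\le\|u\|^2-c\|u^\perp\|^2 \tag{8}$$
*and the following holds. For every $n$, every $\tau>0$ and every rational $\nu>0$, there are $nK$ classes of skew $R$ and load $\beta\ell_0$ that contribute*
$$\frac\beta\tau\,C\tanh(\tau u),\qquad\beta=KN\nu\tau^2,$$
*to $G$. One can take $K=2$ if*
$$\gamma^2R\ell^2>16(4+\gamma)\ell+64. \tag{9}$$

*Proof.* See Appendix D. □

The second block is a *common class*, which is identical on all devices. Take samples $(\nu_i,\xi_i,o_i)$ with finite offsets, and write $q_i(y)=\tanh(\langle\xi_i,y\rangle+o_i)$. Add a silent sample of mass $\sum_i\nu_i$, and choose its feature so that the class has any prescribed mean feature $\zeta$. By (7), this class contributes
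$$\sum_i\nu_i\Big(\frac{\lambda\zeta}{K}\sum_{k'}q_i(u_{k'})-(1+\lambda)\,\xi_i\,q_i(u_k)\Big) \tag{10}$$
to $G_k$. Multiplying all its masses by $\delta$ multiplies both (10) and its load by $\delta$.

### C. Oscillation and Chaos

**Theorem 2.** *Let $\gamma>0$, $R\ge1$ and $\kappa>\kappa^*(\gamma,R)$. There are an equal-weight instance of type $(\gamma,\kappa,R)$ with $d=4$ and a number $\bar\eta>0$ with the following property. For any steps $0<\eta_t\le\bar\eta$ with $\sum_t\eta_t=\infty$, error-free training fails to converge*

1) *for Lebesgue-almost every $W^0$, and*
2) *for every common initial model $W_1^0=\dots=W_K^0$ in a nonempty open subset of $\mathbb R^{M\times d}$.*

*Under (9), two devices and eight classes suffice.*

*Proof.* See Appendix E. □

For any $\gamma>0$ and $\kappa>1$, condition (9) holds when $R$ is large. Thus no positive distillation weight is safe under unrestricted label skew, however close to one the condition number is.

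**Theorem 3.** *Let $\gamma>0$, $R\ge1$ and $\kappa>\kappa^*(\gamma,R)$. Let $\mathcal A$ be a hyperbolic attractor of a $C^1$ vector field on $\mathbb R^n$. There is an equal-weight instance of type $(\gamma,\kappa,R)$ with $d=n+2$ whose training flow has a hyperbolic attractor orbit equivalent to $\mathcal A$.*

*Proof.* See Appendix F. □

**Remark 2.** *Theorem 3 concerns the flow, so its chaos does not come from a large learning rate. Both theorems are worst-case statements. Their datasets contain rare classes with large features that the model misclassifies, and we do not claim that typical data oscillate above $\kappa^*$.*

## VII. Restoring Convergence

The *frequency weights* $\alpha_{k,m}=\pi_{k,m}/\sum_{k'}\pi_{k',m}$ have skew one on every dataset. By Theorem 1, they guarantee convergence for $\kappa<(1+8/\gamma)^2$. For equal dataset sizes they are the weights used in [6]. They cannot guarantee a larger threshold, because they coincide with equal weights on the instances of Theorem 2 with $R=1$. One further change removes the threshold.

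**Theorem 4.** *Use frequency weights, and make either of the following changes.*

1) *Average the scores $W_kx_i$ in (2) in place of $\phi_i$, and let $T_m$ be the softmax of the average.*
2) *Keep (2), and replace $\mathrm{KL}(T_{y_i}\|\phi_i)$ by a positive multiple of $\|T_{y_i}-\phi_i\|^2$.*

*Then for every dataset, all $\gamma,\rho>0$ and every sufficiently small constant step, error-free training converges to an equilibrium from every starting point.*

*Proof.* See Appendix G. □

**Remark 3.** *The first rule still sends $M$ real symbols per subcarrier, although scores need their own power normalization. The second penalty is the surrogate analyzed in [1]. On the instances of Theorem 2 with $R=1$, training with the surrogate therefore always converges, while training with the KL penalty almost never does.*

## VIII. Numerical Values of the Threshold

Table I evaluates (5). The experiments in [1] use $\gamma=1$, although their convolutional networks lie outside our model.

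**TABLE I. The threshold $\kappa^*(\gamma,R)$.**

| $\gamma$ | Contraction bound, $R=1$ | $R=1$ | $R=10$ | $R=100$ | $R=1000$ |
|---|---|---|---|---|---|
| 0.5 | 5 | 289 | 30.6 | 4.59 | 1.67 |
| 1 | 3 | 81 | 9.66 | 2.29 | 1.30 |
| 2 | 2 | 25 | 3.90 | 1.54 | 1.14 |

Without skew, the safe range is $\gamma<8/(\sqrt\kappa-1)$, compared with $\gamma<2/(\kappa-1)$ from the contraction argument. For fixed $\gamma$ and large $R$, we have $\kappa^*-1\sim8/(\gamma\sqrt R)$. Two devices come close to the worst case: at $\gamma=1$, condition (9) holds for $\kappa\ge81.8$ when $R=1$, and for $\kappa\ge2.30$ when $R=100$.

## IX. Conclusion

For ridge-regularized softmax regression, class-wise distillation has an exact worst-case convergence threshold in terms of distillation weight, condition number and label skew. Below it, small-step training converges linearly up to channel and sampling errors. Above it, error-free training can fail to converge, and the training flow can be chaotic. The cause is the aggregation rule, so reducing channel error does not remove the failure. Frequency-weighted averaging of scores does.

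Three questions are not treated here: 1) the boundary case $\kappa=\kappa^*$; 2) the exact threshold for a fixed small number of classes; 3) the exact threshold when all classes are equally frequent.

## Appendix A: Proof of Lemma 1

Since $(4+\gamma)^2+\gamma^2(R-1)\le(4+\gamma)^2R$, formula (5) gives $\ell^*\le16(4+\gamma)/\gamma^2$. Equivalently, $\psi(\ell^*,1)\ge0$. The function $\psi(\ell^*,\cdot)$ is concave and vanishes at $R$, so $\psi(\ell^*,h)\ge0$ on $[1,R]$.

Put $\theta=\lambda^2\ell^*h/4$. The left side of the claim minus its right side is
$$\frac{\|z\|^2}{\ell^*}+(1+\lambda)\langle z,g\rangle-\langle\bar g,\lambda z+\theta g\rangle+\theta\|\bar g\|^2.$$
The last two terms sum to at least $-\|\lambda z+\theta g\|^2/(4\theta)$. The whole expression is therefore at least
$$\frac{1-1/h}{\ell^*}\|z\|^2+\Big(1+\frac\lambda2\Big)\langle z,g\rangle-\frac\theta4\|g\|^2.$$
The hypothesis $\langle z,g\rangle\ge\|g\|^2$ also gives $\|z\|\ge\|g\|$. Hence this is at least $\psi(\ell^*,h)\|g\|^2/\ell^*\ge0$. □

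## Appendix B: Proof of Theorem 1

*Strong monotonicity.* Fix $W$ and $X$. For $i\in\mathcal D_k$ with label $m$, set
$$z_i=(W_k-X_k)x_i,\qquad g_i=2(\phi_i(W)-\phi_i(X)),\qquad\bar g_m=2(T_m(W)-T_m(X)).$$
Let $h_i$ be $\alpha_{k,m}/\pi_{k,m}$ divided by the minimum of this quantity over the holders of class $m$. Then $h_i\in[1,R]$, and (2) gives
$$\sum_{i:\,y_i=m}\omega_ih_i(g_i-\bar g_m)=0.$$
By (1), Lemma 1 applies to every sample. When we sum it with weights $\omega_i$, the right sides cancel. Since $\sum_i\omega_i\|z_i\|^2\le2\rho\ell\|W-X\|^2$, we obtain
$$\begin{aligned}\langle V(W)-V(X),W-X\rangle&=\rho\|W-X\|^2+\frac12\sum_i\omega_i\langle z_i,(1+\lambda)g_i-\lambda\bar g_{y_i}\rangle\\&\ge\rho\|W-X\|^2-\frac1{2\ell^*}\sum_i\omega_i\|z_i\|^2\ \ge\ \mu\|W-X\|^2.\end{aligned}$$
A Lipschitz, strongly monotone map has exactly one zero $W^*$.

*The recursion.* Let $d_t=\mathbb E\|W^t-W^*\|^2$ and $s_t=\mathbb E\|W^t-W^{t-1}\|^2$, so that $s_0=0$. By (4) and (6),
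$$s_{t+1}\le3\eta^2(4\Lambda^2d_t+\Lambda^2s_t+\sigma^2).$$
The conditional mean of the update direction differs from $V(W^t)$ by a vector of mean square at most $2\Lambda^2s_t+2B^2$. Expanding $\|W^{t+1}-W^*\|^2$ and using Young's inequality gives
$$d_{t+1}\le(1-\eta\mu)d_t+\frac{2\eta}\mu(\Lambda^2s_t+B^2)+s_{t+1}.$$
The step bound and $\mu\le\Lambda$ imply $24\eta^2\Lambda^2\le\eta\mu/2$ and $2\eta\Lambda^2/\mu+6\eta^2\Lambda^2\le1-\eta\mu/2$. Therefore
$$d_{t+1}+s_{t+1}\le\Big(1-\frac{\eta\mu}2\Big)(d_t+s_t)+\frac{2\eta B^2}\mu+6\eta^2\sigma^2.$$
Summing the geometric series proves the theorem. □

## Appendix C: Proof of Lemma 2

Take $\rho=1$ and add two classes, $+$ and $-$. Features lie in $\mathbb R^2\times\mathbb R^n$. Let $A_k$ denote the first two columns of $W_k$.

*Anchor samples.* Give every device the point $((a,0),0)$ with label $+$ and the point $((0,a),0)$ with label $-$. Let $V^{\rm a}(A)$ be the field (3) for these two points alone, each of weight $1/2$. The map $V^{\rm a}-\mathrm{id}$ has Lipschitz constant $O(a^2)$. Fix $a>0$ so that this constant is at most $1/2$ and $a^2/4<\ell$. Then $V^{\rm a}$ is $\frac12$-strongly monotone.

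Its zero $A^*$ is the same on all devices and has columns $b_0(e_\pm-\mathbf 1/M)$ with $b_0>0$. Indeed, substituting this form reduces $V^{\rm a}=0$ to
$$b_0=\frac a2\cdot\frac{M}{e^{ab_0}+M-1},$$
which has a positive solution.

*The remaining samples.* Let $\varepsilon\to0$ through positive rationals, and put $Z=\log(1/\varepsilon)$. Replace each reduced sample $i$ by a point with the same label, weight $2\varepsilon^2\nu_i$, and feature
$$x_i=(s_i,\ \xi_i/\varepsilon),\qquad s_i=(Z+o_i,\ Z-o_i)/b_0.$$
Here an offset $\pm\infty$ is read as $\pm Z$. The two anchors share the remaining weight equally, so each has the same weight $\frac12-O(\varepsilon^2)$ on all devices. All weights are rational and can be realized by repeating points.

The skew is at most $R$. Moreover,
$$\Sigma_k\to\mathrm{diag}\Big(\tfrac{a^2}2I_2,\ 2\sum_{i\text{ on }k}\nu_i\xi_i\xi_i^{\mathsf T}\Big),$$
so the condition number is below $\kappa$ for small $\varepsilon$.

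*The limit field.* Write $W_k=(A_k^*+\varepsilon Y_k,\ \varepsilon U_k)$. The training flow becomes
$$\dot Y=-\varepsilon^{-1}V^{\rm a}(A^*+\varepsilon Y)+O(\varepsilon Z), \tag{11}$$
$$\dot U_k=-U_k-2\sum_{i\text{ on }k}\nu_i\big((1+\lambda)\phi_i-e_{y_i}-\lambda T_{y_i}\big)\xi_i^{\mathsf T}. \tag{12}$$
The remainder in (11) and its first derivatives in $(Y,U)$ are uniformly $O(\varepsilon Z)$, because softmax and its Jacobian are bounded. Thus the right side of (11) tends to $-DV^{\rm a}(A^*)Y$ in $C^1$ on compact sets.

Up to a multiple of $\mathbf 1$, the score vector of sample $i$ is
$$(Z+o_i)e_++(Z-o_i)e_-+U_k\xi_i+\varepsilon Y_ks_i.$$
Let $u_k$ be half the difference between rows $+$ and $-$ of $U_k$. Uniformly on compact sets,
$$\phi_i\to\tfrac12(1+q_i)e_++\tfrac12(1-q_i)e_-.$$
The derivatives converge too, since the softmax Jacobian is a polynomial in $\phi_i$.

In the limit of (12), half the difference between rows $+$ and $-$ is exactly (7). Their half-sum, and every other row, obeys an equation $\dot w=-w+w_0$ with constant $w_0$. Let $v$ consist of $Y$ and all these differences $w-w_0$. This proves 1).

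At an equilibrium, (12) bounds $U$ independently of $\varepsilon$. Equation (11) and strong monotonicity give $\|Y\|=O(\varepsilon Z)$. This proves 2). For 3), set $Y$, the half-sums and all other rows to zero. □

## Appendix D: Proof of Lemma 3

*Choice of parameters.* For $f\in(0,1)$, put $b=\lambda\ell f/2$ and
$$N=f\big(\lambda f-1-\lambda+\lambda Rb(1-f)\big),\qquad N'=f+Rb^2(1-f).$$
Direct substitution gives
$$\frac{\ell N-N'}{f}=\frac{\lambda^2\ell^2R}{4}f(1-f)+\lambda\ell f-1-(1+\lambda)\ell. \tag{13}$$
At $f_0=\frac12+\frac2{\lambda\ell R}$, the right side equals $-\psi(\ell,R)$, which is positive because $\ell>\ell^*$. The inequality $\psi(\ell,R)<0$ also gives $\lambda\ell R>8$, so $f_0<1$.

Choose a rational $f=J/K\in(0,1)$ at which (13) is positive. Then $N>0$ and $\ell_0:=N'/N<\ell$. At $f=1/2$, positivity of (13) is exactly (9), so in that case $K=2$ is allowed.

*The classes.* Index devices by $\mathbb Z_K$, and let $I_r=\{r,\dots,r+J-1\}$. For every coordinate $j\le n$ and every $r\in\mathbb Z_K$, create a class $(j,r)$ as follows.

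- A device in $I_r$ holds one sample of mass $\nu$, feature $\tau e_j$ and offset $0$.
- A device outside $I_r$ holds a silent sample of mass $R\nu$ and feature $b\tau e_j$.

Every device lies in exactly $J$ of the sets $I_r$. Hence the total masses agree, the skew is $R$, and the load is $K\nu\tau^2N'=\beta\ell_0$.

Fix $j$ and write $q_k=\tanh(\tau u_{k,j})$. The teacher of class $(j,r)$ is $\hat q_r=\frac1K\sum_{k\in I_r}q_k$. The contribution to coordinate $j$ of $G_k$ is
$$\nu\tau\Big(-(1+\lambda)Jq_k+\lambda\sum_{r:\,k\in I_r}\hat q_r+\lambda Rb\sum_{r:\,k\notin I_r}\hat q_r\Big).$$
The bracket is a circulant linear map of $q$ with positive off-diagonal entries and row sums $KN$. Call it $KN\,C$. The contribution is then $(\beta/\tau)Cq$, as claimed.

The row and column sums of $C$ are one, so
$$\langle Cu,u\rangle=\|u\|^2-\frac12\sum_{k\ne k'}C_{kk'}\|u_k-u_{k'}\|^2.$$
This gives (8) with $c=\min\{1,K\min_{k\ne k'}C_{kk'}\}$. □

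## Appendix E: Proof of Theorem 2

We use the following consequence of compactness and the inverse function theorem twice. Suppose fields with uniformly bounded zero sets converge in $C^1$ on compact sets to a field with exactly one zero, and that this zero is nondegenerate. Then they eventually have exactly one zero, and these zeros and their Jacobians converge.

*Step 1: A unique, unstable equilibrium.* Let $n=2$, and let $S$ be rotation by $90^\circ$. Take the classes of Lemma 3 with $\nu=1$, and let $\tau_1$ be the value of $\tau$ for which $\beta=1$.

For $j=1,2$, add a common class built from one sample $(\delta,\tau e_j,0)$, with $\zeta=\tau((1+\lambda)e_j+Se_j)/\lambda$. Fix a small rational $\delta>0$ so that the total load is below $\ell$ for all $\tau$ near $\tau_1$. With $q=\tanh(\tau u)$, equation (10) gives
$$G_k(u)=-u_k+\frac\beta\tau(Cq)_k+\delta\tau\big(S\bar q-(1+\lambda)q_k^\perp\big).$$

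The subspace $\mathcal L$ is invariant. At each of its points, $DG$ preserves $\mathcal L$ and $\mathcal L^\perp$. Applying (8) to each coordinate and using $0<\tanh'\le1$, we get at these points
$$\langle DG\,w,w\rangle\le-\big(1-\beta(1-c)\big)\|w\|^2,\qquad w\in\mathcal L^\perp. \tag{14}$$
On $\mathcal L$, the Jacobian at the origin is $(\beta-1)I+\delta\tau^2S$.

At $\tau=\tau_1$, the origin is therefore a nondegenerate zero. It is the only zero, because for $u\ne0$,
$$\langle G(u),q\rangle\le-\langle u,q\rangle+\|q\|^2/\tau<0.$$
The function $G(u)+u$ is bounded uniformly for $\tau$ near $\tau_1$. So we can fix $\tau$ slightly above $\tau_1$ such that the origin is still the only zero and $\beta(1-c)<1<\beta$. The origin is now hyperbolic with two unstable eigenvalues.

By Lemma 2, every sufficiently late instance has a unique equilibrium $W^*$, which is hyperbolic and unstable. These instances have $2K+4$ classes. Since $\sum_t\eta_t=\infty$, a convergent orbit of (4) must converge to $W^*$.

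*Step 2: Comparing two orbits.* Fix such an instance, and assume $\bar\eta\le1/(6\Lambda)$. Let $\Delta^t$ be the difference of two error-free solutions of the recursion in (4), with $\|\Delta^{-1}\|\le2\|\Delta^0\|$. Then for all $t\ge0$,
$$\|\Delta^{t-1}\|\le2\|\Delta^t\|,\qquad\|\Delta^{t+1}-\Delta^t\|\le3\Lambda\eta_t\|\Delta^t\|. \tag{15}$$
Indeed, the first inequality and (6) imply the second. The second gives $\|\Delta^{t+1}\|\ge\|\Delta^t\|/2$, which continues the induction. It follows that $\|\Delta^t-\Delta^{t-1}\|\le6\Lambda\bar\eta\|\Delta^t\|$ for $t\ge1$.

*Step 3: Almost every starting point.* Let $\mathcal J=-DV(W^*)$. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric matrix $P$ with $2\langle P\Delta,\mathcal J\Delta\rangle\ge\|\Delta\|^2$ for all $\Delta$, and a vector $e$ with $\langle Pe,e\rangle>0$.

For $t_0\ge1$, let $\mathcal Z_{t_0}$ be the set of starting points whose orbits converge to $W^*$ and stay within distance $r$ of it from round $t_0-1$ onward. For two such orbits and $t\ge t_0$, Step 2 gives
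$$\Delta^{t+1}=\Delta^t+\eta_t\big(\mathcal J\Delta^t+O(r+\bar\eta)\|\Delta^t\|\big).$$
The implied constant depends only on the instance. For small $r$ and $\bar\eta$, the quantity $\langle P\Delta^t,\Delta^t\rangle$ is therefore nondecreasing. It tends to zero, so $\langle P\Delta^{t_0},\Delta^{t_0}\rangle\le0$.

Consequently, the closure of $\{W^{t_0}:W^0\in\mathcal Z_{t_0}\}$ meets each line parallel to $e$ at most once. By Fubini's theorem it is a null set. By (15), the map $W^0\mapsto W^{t_0}$ has a Lipschitz inverse on its image, so $\mathcal Z_{t_0}$ is null too. Taking the union over $t_0$ proves 1).

*Step 4: Common starting points.* Consider the compact set
$$\Omega=\{(u,v):\ r_1\le\|\bar u\|\le r_2,\ \ \|u^\perp\|\le r_3,\ \ \|v\|\le r_4\}.$$
On $\mathcal L$, the field $G$ strictly increases $\|\bar u\|$ at a small radius $r_1$, because $\beta>1$. It strictly decreases $\|\bar u\|$ at a large radius $r_2$. Both statements persist for small $r_3$, and (14) then shows that $G$ strictly decreases $\|u^\perp\|$ on the face $\|u^\perp\|=r_3$. Take $r_4>\|v_0\|$.

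The field $(G(u),-Hv)$ now points strictly inward on every face of $\Omega$. We choose the instance in Step 1 late enough that the same holds for $-V$ and that $W^*\notin\Omega$.

While an orbit stays in $\Omega$, its increments are $\eta_t(-V(W^t)+O(\bar\eta))$. For small $\bar\eta$, such an increment moves inward near a face and is too short to reach that face from elsewhere. So the orbit never leaves $\Omega$ and cannot converge. By Lemma 2, the interior of $\Omega$ contains a common model, which proves 2). □

## Appendix F: Proof of Theorem 3

*Approximating the target field.* By (P1) and (P2), we may assume that coordinate $j$ of the given field is $\sum_ic_{ji}q_{ji}(y)$, where $q_{ji}(y)=\tanh(\langle\xi_{ji},y\rangle+o_{ji})$. Since $\tanh$ is odd, we may take all $c_{ji}$ positive, and by a further small perturbation rational. By (P2), for a large integer $p$ the field
$$\Theta(y)=\sum_{j,i}c_{ji}\Big(e_j-\frac{1+\lambda}{p}\xi_{ji}\Big)q_{ji}(y)$$
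has a hyperbolic attractor $\mathcal A'$ orbit equivalent to $\mathcal A$.

For each $j$, form a common class with samples $(\delta c_{ji}/p,\ \xi_{ji},\ o_{ji})$ and $\zeta=pe_j/\lambda$. Let $G^{\rm c}$ be the total contribution of these classes. By (10), $G^{\rm c}_k(y,\dots,y)=\delta\Theta(y)$.

We also have $\langle G^{\rm c}(u),u^\perp\rangle\le0$. To see this, note that the first term of (10) does not depend on $k$, so it is orthogonal to $u^\perp$. For the second term, monotonicity of $\tanh$ gives
$$\sum_kq_{ji}(u_k)\langle\xi_{ji},u_k-\bar u\rangle=\sum_k\big(q_{ji}(u_k)-q_{ji}(\bar u)\big)\langle\xi_{ji},u_k-\bar u\rangle\ge0.$$

*Cancelling the restoring term.* Fix a rational $\delta>0$ so small that the common classes have load below $\ell-\ell_0$. Add the classes of Lemma 3 with $\beta=1$, and let $\nu\to\infty$, so that $\tau\to0$. The total load stays below $\ell$, and the reduced fields converge in $C^1$ on compact sets to
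$$G^0(u)=(C-I)u+G^{\rm c}(u).$$
This field leaves $\mathcal L$ invariant and acts there as $\delta\Theta$. By (8),
$$\langle G^0(u),u^\perp\rangle\le-c\|u^\perp\|^2. \tag{16}$$

*Hyperbolicity.* At points of $\mathcal L$, the Jacobian of $G^0$ commutes with cyclic shifts of the devices. It therefore preserves $\mathcal L$ and $\mathcal L^\perp$. By (16), the linearized flow contracts $\mathcal L^\perp$ at rate at least $c$. So the copy of $\mathcal A'$ in $\mathcal L$ is hyperbolic for $G^0$, with $\mathcal L^\perp$ added to its stable bundle.

The product of a trapping neighborhood in $\mathcal L$ with a small ball in $\mathcal L^\perp$ is trapping, by continuity and (16). Its maximal invariant set lies in $\mathcal L$, again by (16). Hence this copy of $\mathcal A'$ is a hyperbolic attractor of $G^0$.

By (P2), the attractor persists for the reduced field $G$ at some finite $\nu$. Its product with $\{0\}$ is a hyperbolic attractor of $(G(u),-Hv)$. Lemma 2 and one more application of (P2) finish the proof. □

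## Appendix G: Proof of Theorem 4

With frequency weights, the average in (2) is the $\omega$-weighted mean over all samples of the class. The mean of the $\phi_i$ minimizes $\sum_i\omega_i\|T-\phi_i\|^2$. Their normalized geometric mean, which is the softmax of the mean score, minimizes $\sum_i\omega_i\mathrm{KL}(T\|\phi_i)$ over the simplex [14]. In both cases, $T(W)$ therefore minimizes $\sum_kQ_k(W_k;T)$.

Put $\Psi(W)=\sum_kQ_k(W_k;T(W))$. This function is real analytic and at least $\rho\|W\|^2/2$. Let $V$ now denote the modified update field. It satisfies (6) for some $\Lambda$, because softmax and its first two derivatives are bounded. Optimality of $T(W)$ gives $\nabla\Psi(W)=V(W,W)$, so $\nabla\Psi$ is $2\Lambda$-Lipschitz.

Let $\eta\le1/(6\Lambda)$ and $\Delta^t=W^{t+1}-W^t$, so that $\Delta^{-1}=0$. Applying (15) to the orbit and its time shift gives $\|\Delta^{t-1}\|\le2\|\Delta^t\|$. Therefore
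$$\|\Delta^t/\eta+\nabla\Psi(W^t)\|\le2\Lambda\|\Delta^t\|.$$
It follows that $\|\nabla\Psi(W^t)\|\le2\|\Delta^t\|/\eta$, and that
$$\Psi(W^t)-\Psi(W^{t+1})\ge\Big(\frac1\eta-3\Lambda\Big)\|\Delta^t\|^2\ge\frac{\|\Delta^t\|^2}{2\eta}\ge\frac14\|\nabla\Psi(W^t)\|\,\|\Delta^t\|.$$
The orbit is bounded because $\Psi$ is nonincreasing along it. By (P3) it converges. Since $\Delta^t\to0$, the limit is a zero of $\nabla\Psi=V$. □
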